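# EXISTENCE OF THE SLOPE IN THE MISSPECIFIED FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the regression of a scalar response on a random curve is nonlinear, the slope of the functional linear model is defined by least squares, and it need not exist. We ask which predictors give a slope to every Lipschitz regression functional, and we answer for three families. A curve with infinitely many i.i.d. standardized scores has this property if and only if the scores have a square integrable Stein kernel. A smooth uniformly elliptic scalar diffusion has it if and only if its drift is affine. Otherwise point masses can appear, at the right end of the interval and at the times where the drift switches. Among square integrable Lévy processes, only Brownian motion has it. With Gaussian errors, a point mass prevents the penalized B-splines estimator from converging faster than $n^{-1/2}$, for every deterministic tuning with at most $n$ knots. Adding the corresponding values of the diffusion as regressors restores the minimax rate $n^{-2/3}$. For Lévy processes with jumps and a fourth moment, the minimax rate is itself $n^{-1/2}$.

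*Key words and phrases:* Diffusion, functional linear model, Lévy process, misspecification, Picard condition, points of impact, splines, Stein kernel.

## 1. Introduction

The functional linear model is often fitted to data for which it is only an approximation. Let $Y$ be a real response, $X$ a centered random curve on $[0,1]$, and $f(X)=E[Y|X]$. The target of the fit is then a square integrable function $\alpha$ minimizing

$$E\Big(f(X)-\int_0^1\alpha(t)X(t)\,dt\Big)^2. \tag{1}$$

Cardot, Ferraty and Sarda (2003) take this point of view, and their rate for the penalized B-splines estimator allows $f$ to be nonlinear. They show that (1) has a minimizer exactly when a Picard condition holds, and observe that it does hold when $f$ is linear and continuous. For nonlinear $f$ it remains an assumption. We ask whether it follows from regularity of $f$: *for which predictors does every Lipschitz functional have a slope?*

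Sharp rates in the functional linear model are usually derived with the slope given (Hall and Horowitz (2007), Crambes, Kneip and Sarda (2009), Cai and Yuan (2012)). Hall and Hooker (2016) discuss the linear approximation of a general regression, starting from a minimizer. Shin and Hsing (2012) and Berrendero, Cholaquidis and Cuevas (2020) work in the closed linear span of $X$, where a best predictor always exists, and Seo (2024) shows that the smallest linear prediction error can be approached under weak conditions. Our concern is which elements of this span arise from regular functionals.

The only answer we know of is the Gaussian one. Stein's identity then gives $\alpha=E\nabla f(X)$. This was exploited in finite dimension by Brillinger (1983), and for curves by Balasubramanian, Müller and Sriperumbudur (2022). For single-index functions of finitely many i.i.d. variables, Goldstein and Wei (2019) measure the departure from the Gaussian case by means of a Stein kernel.

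Outside the Gaussian case, the answer is not determined by the covariance operator. For i.i.d. scores we find the exact bound on the slope, and it does not involve the eigenvalues. For diffusions we show that the best linear predictor consists of a slope and finitely many point masses. Such *points of impact* are postulated in the models of McKeague and Sen (2010) and Kneip, Poss and Sarda (2016). Here they are produced by misspecification alone. For Lévy processes with jumps, the best linear predictor is generically not the integral of $X$ against any finite measure.

Section 2 sets up the problem. Independent scores are treated in Section 3, and diffusions and Lévy processes in Section 4. Section 5 gives the consequences for spline estimators, with matching minimax bounds. Section 6 contains the proofs.

## 2. The Best Linear Approximation

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a real random variable $F$, write $\|F\|_p=(E|F|^p)^{1/p}$. The curve $X$ is centered and $E\|X\|^2<\infty$. Its covariance operator has positive eigenvalues $\lambda_j$ with orthonormal eigenfunctions $v_j$.

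Let $\mathcal L$ be the closure of $\{\langle\beta,X\rangle:\beta\in H\}$ in $L^2(P)$, and let $\Psi_f$ be the orthogonal projection of $f(X)$ on $\mathcal L$. We say that $f$ *has a slope* if $\Psi_f=\langle\alpha,X\rangle$ for some $\alpha\in H$, that is, if (1) has a minimizer. Expanding $\Psi_f$ in the orthonormal basis $\lambda_j^{-1/2}\langle X,v_j\rangle$ shows this to be equivalent to the Picard condition

$$N(f)^2=\sum_j\frac{\big(E[f(X)\langle X,v_j\rangle]\big)^2}{\lambda_j^2}<\infty. \tag{2}$$

In that case $N(f)$ is the smallest norm of a slope. When (2) fails, weak compactness shows that $\|\beta_n\|\to\infty$ whenever $\langle\beta_n,X\rangle\to\Psi_f$ in $L^2(P)$.

Write $\mathrm{Lip}(f)$ for the Lipschitz constant of $f:H\to\mathbb R$, and define

$$\kappa(X)=\sup\{N(f):\mathrm{Lip}(f)\le1\}.$$

Lipschitz functionals modulo constants form a Banach space. A property is called *generic* if it holds on a dense $G_\delta$ subset of this space. By the Banach–Steinhaus Theorem, a supremum of continuous seminorms is either bounded on the unit ball or generically infinite. This applies to $N$. Thus every Lipschitz functional has a slope when $\kappa(X)<\infty$, and a generic one has none when $\kappa(X)=\infty$.

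## 3. Independent Scores

We first consider the following predictors.

(H.1) $X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_jv_j$, where all $\lambda_j>0$ and the $\xi_j$ are independent copies of a variable $\xi$ with mean 0 and variance 1.

A *Stein kernel* of $\xi$ is a function $\tau$ such that $E[\xi g(\xi)]=E[\tau(\xi)g'(\xi)]$ for every $g$ with a bounded continuous derivative (Stein (1986)). Let $\nu$ be the law of $\xi$ and put $\chi(x)=E[\xi1_{\{\xi>x\}}]$. Fubini's Theorem gives

$$E[\xi g(\xi)]=\int g'(x)\chi(x)\,dx. \tag{3}$$

Hence $\tau$ is a Stein kernel exactly when $\tau\,d\nu=\chi\,dx$. If $\nu$ has a density $p$ whose positivity set is an interval, then $\tau=\chi/p$.

**Theorem 3.1.** *Under* (H.1),

$$\kappa(X)^2=E\tau^2(\xi),$$

*where the right side is taken to be infinite if $\xi$ has no Stein kernel. In particular, every Lipschitz functional has a slope if and only if $\xi$ has a square integrable Stein kernel.*

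**Remark 1.** Since $E\tau(\xi)=1$, we have $\kappa(X)=1$ only for normal scores. Uniform scores have $\tau(x)=(3-x^2)/2$ and $\kappa^2=6/5$. Centered exponential scores have $\tau(x)=x+1$ and $\kappa^2=2$. Standardized Student scores with $d$ degrees of freedom have $\tau(x)=(x^2+d-2)/(d-1)$, so that $\kappa<\infty$ exactly when $d>4$. Any gap in the support of $\xi$ gives $\kappa=\infty$. The case $\xi=\pm1$ shows that boundedness of $X$ does not help.

**Remark 2.** The main point is the lower bound on $\kappa$. For Lipschitz single-index functions an integrable kernel is enough (Goldstein and Wei (2019, Theorem 2.1)). Courtade, Fathi and Pananjady (2019) obtain square integrable kernels, by Hilbert space duality, from inequalities involving the $L^2$ norm of the gradient. Our proof ends with the same duality, but it must start from a bound involving the supremum norm. Using many independent copies to pass from one norm to the other is in the spirit of Gozlan (2009).

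## 4. Diffusions and Lévy Processes

Fix $0=t_0<t_1<\dots<t_L=1$ and let $W$ be a standard Brownian motion.

(H.2) $X(t)=Z_t-EZ_t$, where $Z_0$ is constant,
$$dZ_t=b(t,Z_t)\,dt+\sigma(Z_t)\,dW_t,$$
and $b(t,\cdot)=b_l$ for $t_{l-1}<t\le t_l$. The functions $b_l$ and $\sigma$ have bounded continuous first and second derivatives, and $0<\inf\sigma\le\sup\sigma<\infty$.

A time-homogeneous diffusion corresponds to $L=1$. Put $b_{L+1}=0$ and $\Delta_l=b_l-b_{l+1}$.

**Theorem 4.1.** *Suppose that* (H.2) *holds.*

(i) *For every Lipschitz $f$ there are unique $\beta_f\in H$ and real numbers $a_l(f)$ such that*

$$\Psi_f=\langle\beta_f,X\rangle+\sum_{l=1}^La_l(f)X(t_l). \tag{4}$$

*Moreover $\|\beta_f\|+\sum_l|a_l(f)|\le C\,\mathrm{Lip}(f)$, where $C$ does not depend on $f$.*

(ii) *The point masses satisfy*

$$a_l(f)=\frac{\mathrm{Cov}\big(f(X)-\Psi_f,\ \Delta_l(Z_{t_l})\big)}{E\sigma^2(Z_{t_l})}. \tag{5}$$

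(iii) *If $\Delta_l$ is affine, then $a_l(f)=0$ for every Lipschitz $f$. Otherwise $a_l(f)\ne0$ for some $f(x)=\Delta_l(z+\langle w,x\rangle)$ with $z\in\mathbb R$ and $w$ infinitely differentiable.*

*Consequently a Lipschitz $f$ has a slope if and only if all $a_l(f)$ vanish, and $\kappa(X)<\infty$ if and only if every $b_l$ is affine.*

**Remark 3.** The volatility plays no role in the criterion. On the other hand, for $dZ_t=\sin(Z_t)\,dt+dW_t$ there is a single-index regression, with smooth link and smooth index, whose best linear approximation has a point mass at $t=1$. A point of impact in a fitted linear model is therefore not, by itself, evidence that the response is sensitive to one instant.

We now allow jumps.

(H.3) $X$ is a centered Lévy process with $EX(1)^2=1$.

All these processes have the Brownian covariance $\min(s,t)$. Under (H.2) or (H.3), put $I(A)=\int_0^1A(t)\,dX(t)$ for $A\in H$. For a finite signed measure $\mu$ on $[0,1]$, integration by parts gives

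$$\int X\,d\mu=I(A),\qquad A(t)=\mu([t,1]). \tag{6}$$

The map $I$ is an isometry under (H.3), and an isomorphism onto its range under (H.2) (Lemma 6.2). By (6) and density, that range is $\mathcal L$. Hence $\Psi_f=I(A_f)$ for a unique $A_f\in H$, and $f$ has slope $\alpha$ exactly when $A_f(t)=\int_t^1\alpha$.

**Theorem 4.2.** *Suppose that* (H.3) *holds.*

(i) *For every Lipschitz $f$, the function $A_f$ has a version with $A_f(1)=0$ and $|A_f(t)-A_f(s)|\le\mathrm{Lip}(f)|t-s|^{1/2}$.*

(ii) *If $X$ is not a Brownian motion then, for generic $f$, this version has infinite variation on every interval. For such $f$ there is no finite signed measure $\mu$ with $\Psi_f=\int X\,d\mu$.*

*Consequently $\kappa(X)<\infty$ if and only if $X$ is a Brownian motion.*

**Remark 4.** Even a continuous quadratic form may have no slope. Suppose that (H.3) holds with $EX(1)^4<\infty$ and $\mu_3=EX(1)^3\neq0$, as for the centered Poisson process. Then $E[X(s)X(u)I(A)]=\mu_3\int_0^{\min(s,u)}A$. So if $T$ has a bounded symmetric kernel, $f(x)=\langle Tx,x\rangle$ has the slope $2\mu_3\int_t^1T(s,t)\,ds$.

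Take $T_j(s,t)=(\cos js-\cos jt)/(s-t)$. These operators have norm at most $2\pi$, because the singular kernel $1/(s-t)$ has norm $\pi$. Their slopes equal $-2\mu_3\cos(jt)\log j+O(1)$ uniformly on $[0,1/2]$. The Banach–Steinhaus Theorem now gives a bounded self-adjoint $T$ for which (2) fails. This reflects the unboundedness of triangular truncation (Kwapień and Pełczyński (1970)).

## 5. Penalized B-splines Estimators

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and assume the following.

(H.4) $Y=f(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$, $EX(1)^4<\infty$, and $f\in\mathcal F=\{f:|f(0)|\le1,\ \mathrm{Lip}(f)\le1\}$.

Fix integers $0\le m<q$. Let $S_{qk}$ be the space of splines of degree $q$ on $[0,1]$ with simple knots at $1/k,\dots,(k-1)/k$. The estimator of Cardot, Ferraty and Sarda (2003) is $\widehat\Psi_{PS}=\langle\widehat\alpha,X\rangle$, where $\widehat\alpha$ minimizes

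$$\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,X_i\rangle\big)^2+\rho\|\beta^{(m)}\|^2,\qquad\beta\in S_{qk}. \tag{7}$$

Under (H.2), let $\widehat\Psi_+$ be the estimator obtained by adding $X_i(t_1),\dots,X_i(t_L)$ to (7) as unpenalized regressors.

The loss of an estimator with values in $\mathcal L$ is $\|\widehat\Psi-\Psi_f\|_2^2$, the norm being taken over a new curve. This is its excess prediction error over the best linear predictor. We write $R(\widehat\Psi)$ for the conditional expectation of the loss given $X_1,\dots,X_n$.

**Theorem 5.1.** *Suppose that* (H.4) *holds and $0\le\rho\le k^{-2m-2}$. The following bounds are uniform in $f$.*

(i) *Under* (H.2) *and for $k\asymp n^{1/3}$, we have $R(\widehat\Psi_+)=O_P(n^{-2/3})$. If $f$ has a slope, then also $R(\widehat\Psi_{PS})=O_P(n^{-2/3})$.*

(ii) *Under* (H.2) *or* (H.3) *and for $k\asymp n^{1/2}$, we have $R(\widehat\Psi_{PS})=O_P(n^{-1/2})$.*

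**Theorem 5.2.** *Suppose that* (H.4) *holds.*

(i) *Let $r_n=n^{-2/3}$ under* (H.2), *and $r_n=n^{-1/2}$ under* (H.3) *with $X$ not a Brownian motion. For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat\Psi}\ \sup_{f\in\mathcal F}P\big(\|\widehat\Psi-\Psi_f\|_2^2\ge c\,r_n\big)>0,$$

*even when the estimators may use the law of $X$.*

(ii) *Under* (H.2), *fix an $f\in\mathcal F$ that has no slope. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and all deterministic $k\le n$ and $\rho>0$,*

$$P\big(R(\widehat\Psi_{PS})\ge c\,n^{-1/2}\big)\ge1-\epsilon.$$

**Remark 5.** The two occurrences of $n^{-1/2}$ have different causes. With jumps, no estimator does better uniformly over $\mathcal F$, although Brownian motion has the same covariance and allows $n^{-2/3}$. For a diffusion, the loss is due to the estimator and can be repaired once the $t_l$ are known. In the time-homogeneous case it suffices to add the single regressor $X(1)$. The lower bound $n^{-2/3}$ involves only linear functionals and is of a standard kind.

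## 6. Proofs

The letters $c$ and $C$ denote positive constants, which may depend on the law of $X$ and on $q$ and $m$. Call a Lipschitz functional *smooth* if it is an infinitely differentiable function of finitely many coordinates. By projecting on $v_1,\dots,v_d$ and mollifying, we can write any Lipschitz $f(X)$ as an $L^2(P)$ limit of variables $f_d(X)$, with $f_d$ smooth and $\mathrm{Lip}(f_d)\le\mathrm{Lip}(f)$.

### 6.1. Proof of Theorem 3.1

Suppose that $E\tau^2(\xi)<\infty$. For smooth $f$, conditioning on the other scores gives

$$\lambda_j^{-1}E[f(X)\langle X,v_j\rangle]=E[\tau(\xi_j)\langle\nabla f(X),v_j\rangle].$$

By the Cauchy–Schwarz inequality, $N(f)^2\le E\tau^2(\xi)\,E\|\nabla f(X)\|^2$. Approximation and Fatou's Lemma yield $\kappa^2\le E\tau^2(\xi)$.

Conversely, suppose that $\kappa<\infty$. Take $\varphi\in C_c^\infty(\mathbb R)$ and $u$ with $E\varphi^2(\xi)<u<1$. Let $g$ be the primitive of $\varphi$ with $Eg(\xi)=0$, which is bounded. Let $w:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,u]$ and to 0 on $[1,\infty)$.

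Fix an integer $d$ and $\eta\in(0,1)$. Since $\lambda_j\to0$, there are indices $j_1,\dots,j_d$ such that $s_i=\lambda_{j_i}^{1/2}$ satisfies $s_{i+1}\le\eta s_i$. For $x\in H$ put

$$z_i=\frac{\langle x,v_{j_i}\rangle}{s_i},\qquad Q_i=\frac1d\sum_{l\le i}\varphi^2(z_l),\qquad f(x)=\frac1{\sqrt d}\sum_{i=1}^ds_i\,g(z_i)\,w(Q_{i-1}).$$

Differentiating,

$$\langle\nabla f,v_{j_i}\rangle=\frac{\varphi(z_i)w(Q_{i-1})}{\sqrt d}+\frac{2\varphi(z_i)\varphi'(z_i)}{d^{3/2}}\sum_{l>i}\frac{s_l}{s_i}\,g(z_l)\,w'(Q_{l-1}).$$

The first term vanishes once $Q_{i-1}\ge1$, so the sum over $i$ of its squares is at most $1+\|\varphi\|_\infty^2/d$. The second term is $O(\eta)$, uniformly in $x$. Hence

$$\mathrm{Lip}(f)\le\big(1+\|\varphi\|_\infty^2/d\big)^{1/2}+C'\eta, \tag{8}$$

where $C'$ depends only on $d$, $g$ and $w$.

Now compute $E[f(X)\xi_{j_i}]$ term by term. The terms of $f(X)$ with index $l<i$ are independent of $\xi_{j_i}$. Those with $l>i$ contain the independent centered factor $g(\xi_{j_l})$. Only the $i$th term contributes, and (3) gives

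$$\lambda_{j_i}^{-1}E[f(X)\langle X,v_{j_i}\rangle]=d^{-1/2}\,Ew(Q_{i-1})\int\varphi\chi.$$

Thus $N(f)\ge P(Q_d\le u)\,|\int\varphi\chi|$. Combine this with $N(f)\le\kappa\,\mathrm{Lip}(f)$ and (8). Let $\eta\to0$ and then $d\to\infty$. By the law of large numbers $P(Q_d\le u)\to1$, so $|\int\varphi\chi|\le\kappa$.

By homogeneity, $|\int\varphi\chi|\le\kappa\|\varphi(\xi)\|_2$ for all $\varphi\in C_c^\infty(\mathbb R)$. The Riesz Representation Theorem gives $\tau\in L^2(\nu)$, of norm at most $\kappa$, with $\int\varphi\chi\,dx=\int\varphi\tau\,d\nu$ for all such $\varphi$. Hence $\tau\,d\nu=\chi\,dx$, which completes the proof.

### 6.2. Proof of Theorem 4.1

Here all random variables are measurable with respect to $W$. We write $H^1$ for the Sobolev space of functions on $[0,1]$ with derivative in $H$.

**Lemma 6.1.** *Let $U_t=U_0+\int_0^tu_1(s)\,ds+\int_0^tu_2(s)\,dW_s$ be an Itô process with $U_0$ constant and $\sup_sE[u_1^2(s)+u_2^2(s)]<\infty$. Then $(K_UF)(t)=E[FU_t]$ defines a bounded operator from $L^2(P)$ to $H^1$.*

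**Proof.** By the martingale representation theorem, $F=EF+\int_0^1y_s\,dW_s$ with $\int_0^1Ey_s^2\,ds\le EF^2$. Then

$$E[FU_t]=U_0\,EF+\int_0^tE[Fu_1(s)+y_su_2(s)]\,ds,$$

and the square of the integrand is at most $C(EF^2+Ey_s^2)$. ∎

Write $b'$ for the derivative of $b$ in its second argument. Let $\Phi$ solve

$$d\Phi_t=b'(t,Z_t)\Phi_t\,dt+\sigma'(Z_t)\Phi_t\,dW_t,\qquad\Phi_0=1.$$

The suprema of $|Z|$, $\Phi$ and $1/\Phi$ have moments of all orders. Put

$$M_t=\int_0^t\sigma(Z_s)\,dW_s,\qquad U_t=\frac{\sigma^2(Z_t)}{\Phi_t},\qquad\gamma(t)=E\sigma^2(Z_t).$$

By Itô's formula, Lemma 6.1 applies to $M$, to $U$ and to each $b_l(Z)$. Define $JF=(K_MF)'$, so that $J$ is bounded from $L^2(P)$ to $H$. Since

$$I(A)=\int_0^1A\,dM+\int_0^1A(s)\big(b(s,Z_s)-Eb(s,Z_s)\big)\,ds, \tag{9}$$

the adjoint of $I$ is

$$I^*F(t)=JF(t)+\mathrm{Cov}\big(F,b(t,Z_t)\big). \tag{10}$$

**Lemma 6.2.** *Under* (H.2), $c\|A\|\le\|I(A)\|_2\le\|I(A)\|_4\le C\|A\|$ *for all $A\in H$.*

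**Proof.** The upper bound follows from (9) and the Burkholder and Minkowski inequalities. Since $M$ is a martingale, $J[b(s,Z_s)]$ vanishes on $(s,1]$. Therefore

$$JI(A)(t)=\gamma(t)A(t)+\int_t^1A(s)\,J[b(s,Z_s)](t)\,ds.$$

The function $\gamma$ is bounded above and away from zero, and the second term is a Volterra operator with square integrable kernel. So $JI$ is invertible on $H$. The lower bound follows because $J$ is bounded. ∎

Let $\mathcal A$ be the space of functions that are in $H^1$ on each $(t_{l-1},t_l)$. Its elements are uniquely written as

$$A(t)=\int_t^1\beta+\sum_{l=1}^La_l1_{[0,t_l]}(t),$$

and we norm $\mathcal A$ by identifying $A$ with $(\beta,a)\in H\times\mathbb R^L$. Here $a_l$ is the *jump* $A(t_l-)-A(t_l+)$, with the convention $A(1+)=0$. By Lemma 6.1, the last term of (10) is a bounded operator from $L^2(P)$ to $\mathcal A$. Its jump at $t_l$ is $\mathrm{Cov}(F,\Delta_l(Z_{t_l}))$.

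For the first term of (10) we use the Malliavin derivative $D$, its chain rule, and the following two facts (Nualart (2006, Sections 1.3, 2.2 and 2.3)). First, $Z_s$ belongs to the domain $\mathbb D^{1,2}$ of $D$, and

$$D_tZ_s=\sigma(Z_t)\Phi_t^{-1}\Phi_s1_{\{t\le s\}}.$$

Second, $E[F\int y\,dW]=E\int y_tD_tF\,dt$ for $F\in\mathbb D^{1,2}$ and square integrable adapted $y$. The second fact gives $JF(t)=E[\sigma(Z_t)D_tF]$. In particular, for $g$ with a bounded continuous derivative,

$$J[g(Z_{t_l})]=1_{[0,t_l]}\,K_U[g'(Z_{t_l})\Phi_{t_l}]\in\mathcal A. \tag{11}$$

Taking $g(z)=z$, the only jump of $JX(t_l)$ is at $t_l$, and it equals $\gamma(t_l)$.

**Lemma 6.3.** *For Lipschitz $f$, we have $J[f(X)](t)=\int_t^1\theta_f$ with $\|\theta_f\|\le C\,\mathrm{Lip}(f)$. For $f=\langle\beta,\cdot\rangle$ we have $\theta_f=\gamma\beta-S\beta$, where $S$ is a Hilbert–Schmidt operator.*

**Proof.** Let $f$ be smooth or linear, and put $V_s=\Phi_s\,\nabla f(X)(s)$. Then

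$$\int_0^1EV_s^2\,ds\le\mathrm{Lip}(f)^2\,E\sup_s\Phi_s^2.$$

The chain rule gives $J[f(X)](t)=\int_t^1(K_UV_s)(t)\,ds$. Insert $(K_UV_s)(t)=E[V_sU_s]-\int_t^s(K_UV_s)'$ and use Fubini's Theorem. This yields the stated form, with

$$\theta_f(u)=E[V_uU_u]-\int_u^1(K_UV_s)'(u)\,ds.$$

By Lemma 6.1, $\|\theta_f\|^2\le C\int_0^1EV_s^2\,ds$. The set of functions $\int_t^1\theta$ with $\|\theta\|\le C\,\mathrm{Lip}(f)$ is closed in $H$, so the first claim extends to all Lipschitz $f$ by approximation.

For linear $f$ we have $V_s=\beta(s)\Phi_s$. The first term of $\theta_f$ is then $\gamma\beta$, and the second has the square integrable kernel $1_{\{u<s\}}(K_U\Phi_s)'(u)$. ∎

*Proof of* (i). Let $A=(\beta,a)\in\mathcal A$. By (6) and (10),

$$I^*IA=J\langle\beta,X\rangle+\sum_la_l\,JX(t_l)+\mathrm{Cov}\big(I(A),b(\cdot,Z_\cdot)\big).$$

The first term has coordinates $(\gamma\beta-S\beta,0)$. The second is a finite rank operator into $\mathcal A$, by (11). The third is compact on $\mathcal A$, because it factors through the compact embedding of $\mathcal A$ in $H$.

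Thus $I^*I$ maps $\mathcal A$ into itself, and there it is a compact perturbation of the isomorphism $(\beta,a)\mapsto(\gamma\beta,a)$. It is injective on $H$ by Lemma 6.2. By the Fredholm alternative it is an isomorphism of $\mathcal A$.

By Lemma 6.3 and (10), $I^*[f(X)]$ belongs to $\mathcal A$ and has norm at most $C\,\mathrm{Lip}(f)$. The normal equation $I^*IA_f=I^*[f(X)]$ shows that the same is true of $A_f$. This gives (4) and the bound. Uniqueness follows from Lemma 6.2.

*Proof of* (ii). We have $I^*[f(X)-\Psi_f]=0$. The functions $J[f(X)]$ and $J\langle\beta_f,X\rangle$ have no jumps. Taking the jump at $t_l$ in (10) therefore gives

$$0=-a_l(f)\gamma(t_l)+\mathrm{Cov}\big(f(X)-\Psi_f,\Delta_l(Z_{t_l})\big).$$

*Proof of* (iii). Put $G=\Delta_l(Z_{t_l})-E\Delta_l(Z_{t_l})$, and let $G^\perp$ be its component orthogonal to $\mathcal L$. Then (5) reads

$$\gamma(t_l)\,a_l(f)=E[f(X)G^\perp]. \tag{12}$$

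If $\Delta_l$ is affine, then $G^\perp=0$, and so $a_l(f)=0$.

Conversely, suppose that $G^\perp=0$, so that $G=I(A)$. By (10) and (11), $I^*IA\in\mathcal A$, and hence $A=(\beta,a)\in\mathcal A$. Apply $D_t$ to the identity $G=I(A)$ and divide by $\sigma(Z_t)/\Phi_t$. Almost surely, for almost every $t$,

$$\Delta_l'(Z_{t_l})\Phi_{t_l}1_{\{t\le t_l\}}=\int_t^1\beta(s)\Phi_s\,ds+\sum_ia_i\Phi_{t_i}1_{\{t\le t_i\}}.$$

Comparing the jumps at $t_l$ gives $\Delta_l'(Z_{t_l})=a_l$ almost surely. The law of $Z_{t_l}$ has full support: the change of variable $\int dz/\sigma(z)$ reduces to unit volatility and a drift of linear growth, to which Girsanov's Theorem applies. So $\Delta_l$ is affine.

Finally, suppose that $\Delta_l$ is not affine. Let $w_\eta$ be a smooth probability density supported in $[t_l-\eta,t_l]$, and put $f_\eta(x)=\Delta_l(EZ_{t_l}+\langle w_\eta,x\rangle)$. As $\eta\to0$, $f_\eta(X)\to\Delta_l(Z_{t_l})$ in $L^2(P)$. By (12), $\gamma(t_l)a_l(f_\eta)\to\|G^\perp\|_2^2>0$, which proves (iii).

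The last assertion of the theorem follows from uniqueness in (4), since all $\Delta_l$ are affine exactly when all $b_l$ are.

### 6.3. Proof of Theorem 4.2

Divide $[0,1]$ into cells $C_1,\dots,C_k$ of length $h=1/k$. Let $D_j$ be the increment of $X$ over $C_j$. The mean of $A_f$ on $C_j$ is $\bar A_j=E[f(X)D_j]/h$.

*Proof of* (i). We use an exchangeable pair, in the manner of Stein (1986). For $i<j$, let $X'$ be obtained from $X$ by exchanging the paths of increments on $C_i$ and $C_j$. This preserves the law of $X$ and changes the sign of $D_i-D_j$. So

$$h(\bar A_i-\bar A_j)=\tfrac12E\big[(f(X)-f(X'))(D_i-D_j)\big].$$

The variance of $X(t)-X'(t)$ rises linearly from 0 to $2h$ on $C_i$, stays constant up to $C_j$, and falls linearly to 0 on $C_j$. Hence $E\|X-X'\|^2=2h^2(j-i)$. Also $E(D_i-D_j)^2=2h$. The Cauchy–Schwarz inequality gives

$$|\bar A_i-\bar A_j|\le\mathrm{Lip}(f)\sqrt{(j-i)h}.$$

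Letting $h\to0$ at Lebesgue points of $A_f$ yields the Hölder version.

Let $X''$ be $X$ stopped at time $1-h$. It is independent of $D_k$, and $E\|X-X''\|^2=h^2/2$. Thus

$$|\bar A_k|=h^{-1}\big|E[(f(X)-f(X''))D_k]\big|\le\mathrm{Lip}(f)\sqrt h,$$

and so $A_f(1)=0$.

For part (ii), let $\Lambda_j(t)=\mathrm{dist}(t,\mathbb R\setminus C_j)/h$ and $\psi_j=-\sqrt h\,\Lambda_j'$. The $\psi_j$ are orthonormal Haar functions, and

$$\int\Lambda_j=\frac h4,\qquad\|\Lambda_j\|^2=\frac h{12},\qquad\langle\psi_j,X\rangle=\sqrt h\,I(\Lambda_j). \tag{13}$$

**Lemma 6.4.** *Suppose that* (H.3) *holds and $X$ is not a Brownian motion. For large $k$ and every $\omega\subset\{1,\dots,k\}$ there is $f_\omega\in\mathcal F$, with $f_\emptyset=0$ and $|f_\omega|\le C\sqrt h$, such that $A_{f_\omega}=0$ on $C_j$ for $j\notin\omega$ and $|\langle A_{f_\omega},\Lambda_j\rangle|\ge c\,h^{3/2}$ for $j\in\omega$.*

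**Proof.** Replacing $X$ by $-X$ if needed, choose $\delta>0$ such that jumps of size at least $12\delta$ occur at a positive rate. Put $g(z)=\min\{(z-\delta)_+,\delta\}$ and

$$f_\omega(x)=\sqrt h\,\max_{j\in\omega}g\big(\langle\psi_j,x\rangle/\sqrt h\big).$$

This is a maximum of 1-Lipschitz functionals vanishing at 0, and it is bounded by $\delta\sqrt h$. The variables $\zeta_j=I(\Lambda_j)$ are centered and i.i.d., and $\zeta_j$ depends only on the increments in $C_j$. For $j\notin\omega$, $f_\omega(X)$ is independent of these increments, so $A_{f_\omega}=0$ on $C_j$.

Let $j\in\omega$, and let $B$ be the maximum of 0 and the $g(\zeta_i)$ for $i\in\omega\setminus\{j\}$. Given $B$, the variable $\max\{g(\zeta_j),B\}$ is a nondecreasing function of $\zeta_j$, so its covariance with $\zeta_j$ is nonnegative. Keeping only the event $B=0$, we get

$$\langle A_{f_\omega},\Lambda_j\rangle=E[f_\omega(X)\zeta_j]\ge\sqrt h\,P(B=0)\,E[\zeta_jg(\zeta_j)]\ge2\delta^2\sqrt h\,P(B=0)\,P(\zeta_j\ge2\delta).$$

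By Chebyshev's inequality, $P(B=0)\ge(1-h/(12\delta^2))^k\ge c$.

Split $\zeta_j$ into the contribution of the jumps of size at least $12\delta$ and an independent remainder, whose second moment is $O(h)$. With probability at least $ch$, such a jump falls in the middle half of $C_j$, where $\Lambda_j\ge1/4$. The first part is then at least $3\delta$. The remainder exceeds $-\delta$ with probability at least $1/2$. Hence $P(\zeta_j\ge2\delta)\ge ch$. ∎

*Proof of* (ii). Take for $\omega$ the set of odd indices. The continuous function $A_{f_\omega}$ vanishes on the even cells. By (13), its modulus reaches $c\sqrt h$ on each odd cell. Its variation on any fixed interval therefore tends to infinity as $h\to0$.

By (i), the variation of $A_f$ on an interval is a supremum of continuous seminorms of $f$. Hence it is generically infinite. We conclude by intersecting over intervals with rational endpoints and using (6). Brownian motion itself satisfies (H.1) with normal scores, so it has $\kappa=1$.

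### 6.4. Proof of Theorem 5.1

Put $r=m+1$, and write $P_n$ for the sample mean. By (6), $\widehat\Psi_{PS}=I(\widehat A)$, where $\widehat A$ minimizes $P_n(Y-I(A))^2+\rho\|A^{(r)}\|^2$ over

$$\mathcal V_k=\{A\in S_{q+1,k}:A(1)=0\}.$$

For $\widehat\Psi_+$ the functions $1_{[0,t_l]}$ are added to this space, and derivatives refer to the spline part. Let $\mathcal V$ denote either space. For $s\in\mathcal V$ and $u=\widehat A-s$, comparing the criterion at $\widehat A$ and at $s$ gives

$$P_nI(u)^2+\rho\|\widehat A^{(r)}\|^2\le\rho\|s^{(r)}\|^2+2P_n\big[(Y-I(s))I(u)\big]. \tag{14}$$

Equivalence of norms on polynomials gives the inverse inequalities $\|A^{(r)}\|\le Ck^r\|A\|$ and $\|A\|_\infty^2\le Ck\|A\|^2$ on $\mathcal V_k$.

**Lemma 6.5.** *Let $A$ be a bounded function on $[0,1]$, extended by zero to the right, and let $1/k\le h\le1$. Put $o(t)=\sup\{|A(y)-A(t)|:t\le y\le t+(q+3)h\}$. There is $s\in\mathcal V_k$ with $\|s\|_\infty\le\|A\|_\infty$ and $|s-A|+h^r|s^{(r)}|\le C\,o$ on $[0,1]$.*

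**Proof.** Let $p$ be a smooth probability density supported in $[q+2,q+3]$. Let $B$ be the cardinal B-spline of degree $q+1$, with support $[0,q+2]$. Put

$$g(x)=\int A(x+hy)p(y)\,dy,\qquad s(t)=\sum_{j\in\mathbb Z}g(j/k)B(kt-j).$$

Then $s(t)$ is an average of values of $A$ on $(t,t+(q+3)h)$. This gives $s(1)=0$, the bound on $\|s\|_\infty$, and $|s-A|\le o$.

By the differentiation formula for B-splines, $s^{(r)}(t)$ is an average of $r$th differences of $g$ multiplied by $k^r$. It is thus an average of values of $g^{(r)}$ on $(t-(q+2)/k,t)$. Since $\int p^{(r)}=0$, these values are at most $Ch^{-r}o(t)$ in modulus. ∎

For $A=\int_t^1\beta$ we have $\|o\|\le Ch\|\beta\|$. For $A=1_{[0,t_l]}$, and for $A=A_f$ under (H.3), we have $\|o\|^2\le Ch$. Theorems 4.1 and 4.2 therefore provide a uniformly bounded $s\in\mathcal V_k$ with

$$\|s-A_f\|^2+h^{2r}\|s^{(r)}\|^2\le Ch. \tag{15}$$

In the situations of Theorem 5.1 (i), only $\int_t^1\beta_f$ has to be approximated. We then obtain $s\in\mathcal V$ with $Ch^2$ on the right of (15).

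Let $\phi$ be the vector formed by an orthonormal basis of $I(\mathcal V)$ in $L^2(P)$. Its dimension is at most $Ck$. Put $\widehat\Sigma=P_n\phi\phi'$, where primes on vectors and matrices denote transposition. For unit vectors $\theta$,

$$E|\phi|^4\le Ck^2,\qquad E(\theta'\phi)^4\le Ck,\qquad\|Y-I(s)\|_4\le C. \tag{16}$$

Under (H.2) this follows from Lemma 6.2. Under (H.3), with $\kappa_4$ the fourth cumulant of $X(1)$, it follows from

$$E[I(A)^2I(B)^2]=\|A\|^2\|B\|^2+2\langle A,B\rangle^2+\kappa_4\int A^2B^2,$$

because the inverse inequality gives $\sum_je_j(t)^2\le Ck$ for any basis $(e_j)$ of $\mathcal V_k$ that is orthonormal in $H$.

By (16), $E[(\phi\phi')^2]$ has operator norm at most $v=Ck^{3/2}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\|Ee^{-y\phi\phi'}\|\le e^{-y+y^2v/2}$ for $y>0$. For independent symmetric $d\times d$ random matrices $S_i$, the inequality of Ahlswede and Winter (2002) states that $E\,\mathrm{tr}\exp(\sum_iS_i)\le d\prod_i\|Ee^{S_i}\|$. Taking $y=1/(2v)$ and using Markov's inequality,

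$$P\big(\lambda_{\min}(\widehat\Sigma)\le1/2\big)\le Ck\,e^{-n/(8v)}.$$

This tends to zero when $k=O(n^{1/2})$.

Take $h=1/k$ and put $w=P_n[(Y-I(s))\phi]$. Since $Y-\Psi_f$ is orthogonal to $\mathcal L$, we have $|Ew|\le C\|A_f-s\|$. By (16), $E|w-Ew|^2\le Ck/n$. On the event $\lambda_{\min}(\widehat\Sigma)>1/2$, which depends only on the curves, (14) gives

$$\|I(u)\|_2^2\le C\big(\rho\|s^{(r)}\|^2+|w|^2\big).$$

Since $\rho\le h^{2r}$, we conclude that $R=O_P(k^{-2}+k/n)$ in case (i) and $R=O_P(k^{-1}+k/n)$ in case (ii). All constants are uniform over $\mathcal F$.

### 6.5. Proof of Theorem 5.2

*Proof of* (i). We use Lemma 2.9 and Theorem 2.5 of Tsybakov (2009). For $k\ge8$, the first provides subsets $\omega_0=\emptyset,\omega_1,\dots,\omega_M$ of $\{1,\dots,k\}$, with $M\ge2^{k/8}$, whose pairwise symmetric differences have at least $k/8$ elements. The second concerns $M+1$ laws whose parameters are at least $2\eta$ apart, and whose Kullback divergences from the first law are at most $(\log M)/10$. It states that, under one of these laws, any given estimator errs by at least $\eta$ with probability bounded away from zero. In our model, the divergence of the law of the sample under $f$ from its law under $0$ is $nEf^2(X)/2$.

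Under (H.2), take $f_\omega=\sqrt h\sum_{j\in\omega}\langle\psi_j,\cdot\rangle\in\mathcal F$, with $h=1/k$. By (13) and Lemma 6.2, the squared distances between the $\Psi_{f_\omega}$ are at least $ch^2$, and the divergences are at most $Cnh^2$. It suffices to take for $k$ a large multiple of $n^{1/3}$.

Under (H.3), take the functionals of Lemma 6.4. By (13), each cell in a symmetric difference contributes at least $ch^2$ to the squared distance. The squared distances are thus at least $ch$, and the divergences are at most $Cnh$. It suffices to take for $k$ a large multiple of $n^{1/2}$.

*Proof of* (ii). Fix $l$ with $a=a_l(f)\neq0$, and put

$$h=\min\big\{1,\max(1/k,\rho^{1/(2r)})\big\}.$$

We show that the jump of $A_f$ is missed when $h$ is large, and that the variance is large when $h$ is small.

*Case $h\ge n^{-1/2}$.* Take $s$ as in (15), or $s=0$ if $\rho>1$. In both cases (15) holds and $\rho\|s^{(r)}\|^2\le Ch$. On an interval $\mathcal I$ of length $\ell$, Sobolev's inequality reads

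$$\sup_{\mathcal I}g^2\le C\Big(\ell^{-1}\int_{\mathcal I}g^2+\ell^{2r-1}\int_{\mathcal I}(g^{(r)})^2\Big). \tag{17}$$

Equip $\mathcal V_k$ with the norm $\|g\|_*^2=\|g\|^2+h^{2r}\|g^{(r)}\|^2$, and let $(e_j)$ be an orthonormal basis for it. By (17) with $\ell=h$, we have $\sum_je_j(t)^2\le C/h$. Let $\Xi$ be the norm of the linear form $g\mapsto P_n[(Y-I(s))I(g)]$ on this space. Separating mean and variance, and using Lemma 6.2,

$$E\,\Xi^2\le C\|A_f-s\|^2+\frac Cn\sum_j\|e_j\|^2\le C\Big(h+\frac1{nh}\Big)\le Ch.$$

Choose $K\ge1$, independent of $n$, $k$ and $\rho$, such that $P(\Xi^2>Kh)\le\epsilon/2$.

Suppose that $\Xi^2\le Kh$ and $\|\widehat A-A_f\|^2\le h$. Then $u=\widehat A-s$ satisfies $\|u\|^2\le Ch$. If $\rho<h^{2r}$, then $h=1/k$, and the inverse inequality gives $\|u\|_*^2\le Ch$. Otherwise (14) gives $\|u\|_*^2\le Ch+4\Xi\|u\|_*$. In both cases $\|u\|_*^2\le CKh$, and hence

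$$\|\widehat A^{(r)}\|^2\le CKh^{1-2r}.$$

Extended by zero, $\widehat A$ is continuous at $t_l$, while $A_f$ jumps by $a$. So one of the one-sided limits $y$ of $A_f$ at $t_l$ satisfies $|\widehat A(t_l)-y|\ge|a|/2$. If $t_l=1$, it is the left limit.

Apply (17) to $\widehat A-y$ on the interval of length $\eta h$ adjacent to $t_l$ on that side, where $\eta<\min_i(t_i-t_{i-1})$. On this interval $(A_f-y)^2\le\eta h\|\beta_f\|^2$. We obtain

$$a^2\le C\Big(\frac{\|\widehat A-A_f\|^2}{\eta h}+\eta+K\eta^{2r-1}\Big).$$

For $\eta$ small enough, this gives $\|\widehat A-A_f\|^2\ge c'h$, with $c'>0$ depending on $a$ and $K$.

Thus $\|\widehat A-A_f\|^2\ge\min(1,c')h$ with probability at least $1-\epsilon/2$. By Markov's inequality, with probability at least $1-\epsilon$ this event has conditional probability at least $1/2$ given the curves. Lemma 6.2 then gives the claim.

*Case $h<n^{-1/2}$.* Now $k>\sqrt n$ and $\rho<n^{-r}$. Let $\mathbf G$ be the matrix of the penalty in the basis $\phi$, and put $\mathbf Q=\widehat\Sigma+\rho\mathbf G$. The null space of the penalty is a fixed finite-dimensional space of polynomials. By the law of large numbers, $\mathbf Q$ is invertible with probability tending to one, uniformly in $k$ and $\rho$. The coordinates of the estimator are then $\mathbf Q^{-1}P_n(Y\phi)$. Keeping only their conditional variance gives

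$$R(\widehat\Psi_{PS})\ge n^{-1}\|\mathbf Q^{-1}\widehat\Sigma^{1/2}\|_F^2, \tag{18}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Consider the grid of mesh $\lceil k/\sqrt n\rceil/k$, a number between $n^{-1/2}$ and $2n^{-1/2}$. The B-splines of degree $q+1$ on this grid that are supported in $[0,1]$ span a subspace of $\mathcal V_k$ of dimension $d\asymp\sqrt n$. On this subspace the inverse inequality gives $\rho\|g^{(r)}\|^2\le C\|g\|^2$. By Lemma 6.2, there is therefore a matrix $\mathbf U$ with orthonormal columns $\theta_1,\dots,\theta_d$ such that $\rho\,\theta_i'\mathbf G\theta_i\le C$.

Put $\mathbf W=\mathbf U'\widehat\Sigma\mathbf U$. Lemma 6.2 and $k\le n$ give

$$E\|\mathbf W-\mathrm{Id}\|_F^2\le\frac{Cd^2}n\le C,\qquad E\|\widehat\Sigma\mathbf U\|_F^2\le d+\frac{Ckd}n\le Cd.$$

Hence $\|\mathbf W\|=O_P(1)$, and all but $O_P(1)$ of the diagonal entries $\mathbf W_{ii}$ are at least $1/2$. For these entries, the Cauchy–Schwarz inequality gives

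$$\theta_i'\widehat\Sigma\mathbf Q^{-1}\widehat\Sigma\theta_i\ge\frac{(\theta_i'\widehat\Sigma\theta_i)^2}{\theta_i'\mathbf Q\theta_i}\ge\frac{\mathbf W_{ii}^2}{\mathbf W_{ii}+C}\ge c.$$

So, with probability tending to one,

$$cd\le\mathrm{tr}\big(\mathbf U'\widehat\Sigma\mathbf Q^{-1}\widehat\Sigma\mathbf U\big)\le\|\widehat\Sigma\mathbf U\|_F\,\|\mathbf Q^{-1}\widehat\Sigma^{1/2}\|_F\,\|\mathbf W\|^{1/2}.$$

It follows that $d/\|\mathbf Q^{-1}\widehat\Sigma^{1/2}\|_F^2=O_P(1)$, uniformly in $k$ and $\rho$. Since $d\asymp\sqrt n$, (18) completes the proof.
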